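# The Exact Price of Heavy-Tailed Noise for Convex Compositional Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many more samples are needed to minimize $f(\mathbb E_\xi g(\cdot;\xi))+r(\cdot)$ when Gaussian noise is replaced by **heavy-tailed noise** with the same covariance bound. Existing robust methods lose at most logarithmic factors, but only relative to worst-case rates over large classes. We determine the largest loss over all problems, up to an absolute constant. Any algorithm that uses $m\ge T\log(T/\delta)$ Gaussian samples of dimension $p$ in $T$ adaptive rounds can be run on
$$O\Big(m\Big(1+\sqrt{pT/\log(1/\delta)}\Big)\Big)$$
heavy-tailed samples, and a failure probability of $\delta^3$ becomes at most $2\delta$. The reduction takes polynomial time and treats the algorithm as a black box. We prove a **matching lower bound** for a convex compositional problem that is optimal strongly convex with condition number below 3. Heavy tails can therefore be polynomially more expensive than Gaussian noise, even for a well-conditioned convex problem. We also show that $n$ heavy-tailed samples can simulate $m$ Gaussian samples to total variation error of order $\min\{1,m\sqrt p/n\}$, and no better.

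## 1 Introduction

Our starting point is the stochastic compositional problem
$$\min_{w\in\mathbb R^d}F(w):=f(\mathbb E_\xi[g(w;\xi)])+r(w).\tag{1}$$
Here $f$ is known, smooth and Lipschitz, $r$ is convex, and $g(w)=\mathbb E_\xi g(w;\xi)$ is seen only through samples of its value and Jacobian. Yan, Man and Yang [1] study the case where $f\circ g$ is convex and $F$ is optimal strongly convex, meaning that it grows quadratically away from its set of minimizers. They seek a **sub-Gaussian confidence bound**: a guarantee as good as one would get under light tails, obtained from second moments alone.

A large literature shares this goal and has reached it, up to logarithms, for the standard problem classes. Those results match a worst-case rate such as $\sigma^2/(\mu\epsilon)$, where $\sigma^2$ is the total variance and $\mu$ is the growth constant. They do not cover a problem whose structure lets a Gaussian algorithm beat that rate. Each new setting also needs its own algorithm and analysis. The generic booster of Davis et al. [7] starts from a method that already tolerates heavy tails and, as [1] points out, relies on strong convexity. This leaves a basic question:

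*If a problem can be solved from $m$ Gaussian samples, how many heavy-tailed samples with the same covariance bound does it need?*

We call the ratio of the two sample sizes the *price* of heavy tails. For one batch of $p$-dimensional samples, an optimal robust mean estimator gives price $O(1+p/\log(1/\delta))$, as Section 4 shows. Experience with mean estimation suggests that the truth might be a constant. Neither answer is sharp.

- First, we give a polynomial-time procedure that turns heavy-tailed samples into a vector whose whole law is dominated by a Gaussian with the correct mean (Theorem 1). It transfers any $T$-round algorithm at price $O(1+\sqrt{pT/\log(1/\delta)})$, with no assumption on the objective (Theorem 2). The dimension $p$ can be replaced by an effective rank.
- Second, we show that this price is optimal in $p$, $T$ and $\delta$ simultaneously (Theorem 3 and Corollary 1). The hard instance is a well-conditioned, optimal strongly convex case of (1), with data held by $T$ sources. The bound holds against all adaptive algorithms.
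- Third, we find the best accuracy with which heavy-tailed samples can simulate Gaussian ones (Theorem 4).

We know of no earlier result that identifies this price.

## 2 Related Work

**Stochastic Compositional Problems.** Wang, Fang and Liu [2] gave the first non-asymptotic rates, and Wang, Liu and Fang [3] treated regularizers and optimal strong convexity. Zhang and Lan [4] obtained optimal orders when the layers are convex and suitably monotone. Heavy-tailed noise is considered in [1], and by Chayti and Fakhouri [5] for Frank–Wolfe methods. From [1] we take the setting and the idea of truncating around a robustly estimated reference. Our proofs do not use its convergence bounds.

**Robust Stochastic Methods.** Truncation [6], proximal boosting [7] and clipping [8, 9] give high-probability bounds for standard convex classes. Lugosi and Mendelson [10] showed that a covariance bound suffices for Gaussian-type accuracy in Euclidean mean estimation, and Hopkins [11] achieved this in polynomial time. Devroye et al. [12] combined estimators across confidence levels and used rare large values for lower bounds. We use both ideas. Other work treats $\ell_p$ norms [13], constrained means [14] and smooth functionals [15, 16]. Each of these results concerns a specified family of losses.

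**Reductions and Tools.** The comparison of statistical experiments goes back to Le Cam [17]. The closest reductions we know are those of Attia and Koren [18], who extend analyses from bounded to light-tailed noise, and Lou, Bresler and Pananjady [19], who convert between specified noise families. Ghazi et al. [20] use truncation followed by Gaussian noise to sample privately from Gaussian data. In our setting the noise law is unknown and has only two moments.

Our truncation rule adapts the barrier method of Batson, Spielman and Srivastava [21], which Srivastava and Vershynin [22] applied to heavy-tailed covariance estimation. The analysis uses an exponential supermartingale of Bercu and Touati [23], the method of mixtures [24], and the moment identity for Gaussian mixtures [25].

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the semidefinite order. Throughout, $Z\sim N(0,I)$ is independent of everything else and $\ell=\log(1/\delta)$. All constants are absolute. A function $F$ is $\mu$-optimal strongly convex if $F(w)-\min F\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$ for all $w$.

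An oracle answers a query $q$ with an independent draw $X\in\mathbb R^p$ of mean $\theta_q$ and covariance $\Sigma_q$. In (1), the query is a point $w$, and $X$ encodes $g(w;\xi)$ and $\nabla g(w;\xi)$. When the data come from several sources, as in the application in [1], the query also names a source.

**Assumption 1.** For a known $\rho\in[1,p]$ and every query $q$, we have $\Sigma_q\preceq I$ and $\operatorname{tr}\Sigma_q\le\rho$.

**Remark.** Any known positive definite covariance bound becomes $I$ after a linear change of variables. The choice $\rho=p$ is then always valid. Nothing else is assumed about the noise.

The corresponding *Gaussian oracle* returns $N(\theta_q,I)$. An algorithm with *$T$ rounds and budget $m$* adaptively chooses a query and a batch size $m_t\ge1$ in each round $t$, with $\sum_tm_t\le m$ on every run. Under the Gaussian oracle we may assume that it receives only the batch mean, whose law is $N(\theta_q,I/m_t)$. The residuals are independent of that mean and have a known law, so the algorithm can generate them itself.

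A *task* is a family of mean maps $q\mapsto\theta_q$ together with a set of acceptable outputs for each. In (1), the acceptable outputs are the $\epsilon$-optimal points.

We use a known robust mean estimator to obtain a reference point.

**Lemma 1** (Hopkins [11]). There are constants $C_0\ge1\ge c_0>0$ with the following property. For $e^{-c_0n}\le\varepsilon\le1/2$, a polynomial-time estimator $\hat\theta$, computed from $n$ independent samples with mean $\theta$ that satisfy Assumption 1, obeys
$$\|\hat\theta-\theta\|^2\le C_0\,\frac{\rho+\log(1/\varepsilon)}{n}$$
with probability at least $1-\varepsilon$.

We also use the Chernoff bound in the following form. If $U_i\in[0,1]$ are adapted and their conditional means sum to at most a constant $\bar s$, then for $x>0$,
$$\Pr\Big(\sum_iU_i\ge x\Big)\le(e\bar s/x)^x.\tag{2}$$

## 4 A Baseline: From Robust Means to Gaussian Guarantees

A black-box algorithm may exploit any feature of the Gaussian law. We therefore control every event, and not just the size of the estimation error.

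**Definition.** A random vector $Y$ is *$(\Delta,\varepsilon)$-dominated* by a probability measure $\gamma$ if its law is the sum of two nonnegative measures: one of mass at most $\varepsilon$, and one with a density $h$ relative to $\gamma$ satisfying $\|h\|_{L^2(\gamma)}\le e^\Delta$.

This property composes over adaptive rounds.

**Lemma 2.** Suppose that in each of $T$ rounds, conditionally on the past, the response is $(\Delta,\varepsilon)$-dominated by the law of the Gaussian batch mean. Then every event $E$ determined by the run satisfies
$$\Pr(E)\le e^{T\Delta}\,{\Pr}_G(E)^{1/2}+T\varepsilon,$$
where $\Pr_G$ refers to the Gaussian oracle.

The simplest response is $Y=\hat\theta+Z/\sqrt m$. Given $\hat\theta$, its density relative to $N(\theta,I/m)$ has $L^2$ norm $\exp(m\|\hat\theta-\theta\|^2/2)$. By Lemma 1, $Y$ is $(\Delta,\varepsilon)$-dominated with
$$\Delta=\frac{C_0}{2}\cdot\frac mn\,\big(\rho+\log(1/\varepsilon)\big).\tag{3}$$
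For one round, taking $\varepsilon=\delta$ and requiring $\Delta\le\ell/2$ gives price $O(1+\rho/\ell)$.

**Remark.** This argument treats the error as an arbitrary shift, so a scaled error with covariance $A$ costs about $\operatorname{tr}A$. A centered Gaussian error costs much less. For $A\prec I$, the density of $N(0,I+A)$ relative to $N(0,I)$ has squared $L^2$ norm $\det(I-A^2)^{-1/2}$, which is a cost of about $\operatorname{tr}A^2$ when $A$ is small. The next section obtains this smaller cost from heavy-tailed data.

## 5 Optimal Reduction under Heavy-Tailed Noise

Like the reference truncation of [1], our method screens observations by their distance from a robust reference. There are three differences. The ball is replaced by an ellipsoid that narrows in directions where accepted samples have accumulated. A rejected sample is discarded instead of being replaced by the reference. Finally, Gaussian noise is added to the average.

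For $V\succeq0$ and $u>\|V\|$, define
$$\psi(u,V)=\operatorname{tr}\big[(uI-V)^{-1}-u^{-1}I\big]\ge0 .$$

**Algorithm 1: Ellipsoidal reference truncation, ERT$(\hat\theta,n,m,D)$**

1. Set $\lambda=30\sqrt m/n$, $V=0$, $u=1$ and $s=0$.
2. For $i=1,\dots,n$:
   - Let $H=(uI-V)^{-1}$.
   - Read samples $X$ until $x=\lambda(X-\hat\theta)$ satisfies $x^\top Hx\le1/2$. Call the accepted values $X_i$ and $x_i$.
   - Update $s\leftarrow s+x_i^\top Hx_i$ and $V\leftarrow V+x_ix_i^\top$.
   - While $\psi(u,V)>D$, increase $u$ by $1/(2D)$.
3. Return $\bar X=\frac1n\sum_iX_i$ and the score $s$.

**Algorithm 2: GAUSS$(n,m)$, using $5n$ samples**

1. Compute $\hat\theta$ from the first $n$ samples by Lemma 1, with $\varepsilon=e^{-c_0n}$.
2. Let $D_k=2^{k+3}\min\{\rho,n\}$ for $k=0,1,\dots$, stopping at the first $k$ with $D_k\ge n$.
3. For each $k$, run ERT$(\hat\theta,n,m,D_k)$ on the same remaining $4n$ samples.
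4. Take $\bar X$ from the smallest $k$ whose run finishes with $s\le D_k$. If there is none, set $\bar X=\hat\theta$.
5. Return $Y=\bar X+Z/\sqrt m$.

**Theorem 1.** There are constants $C_1,C_2,c>0$ such that the following holds. Suppose the samples are i.i.d. with mean $\theta$ and satisfy Assumption 1. If $m\ge1$ and $n\ge C_1(m+\sqrt{\rho m})$, then the output of Algorithm 2 is
$$\Big(C_2\,\rho\,\frac{m^2}{n^2},\ e^{-cn}\Big)\text{-dominated by }N(\theta,I/m).$$
The algorithm uses a number of arithmetic operations polynomial in $n$ and $p$.

**Remark.** Compared with (3), the ratio $m/n$ is squared and the confidence term has disappeared. Algorithm 2 takes neither a confidence level nor a description of the problem as input.

**Theorem 2.** Suppose Assumption 1 holds, $\delta\le1/2$ and $m\ge\ell$. Take any algorithm with $T$ rounds and budget $m$. Answer its request in round $t$ with GAUSS$(n_t,m_t)$, where
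$$n_t=\Big\lceil C\big(Km_t+\sqrt{\rho m_t}+\log(T/\delta)\big)\Big\rceil,\qquad K=1+\sqrt{\rho T/\ell},$$
and $C$ is a large constant. On every instance where the algorithm fails with probability at most $\delta^3$ under the Gaussian oracle, it now fails with probability at most $2\delta$. The number of samples is
$$O\Big(m\Big(1+\sqrt{\frac{\rho T}{\log(1/\delta)}}\Big)+T\log\frac T\delta\Big).$$

**Remark.** No convexity or smoothness is needed, and a non-smooth $r$ needs no separate treatment. The factor $K$ is at most 2 once $\log(1/\delta)\ge\rho T$.

The exponent 3 can be lowered to any fixed number above 1 at a constant cost. For $j\ge2$, run Algorithm 2 with $(j-1)m_t$ in place of $m_t$, and add Gaussian noise to bring the target covariance up to $I/m_t$. This applies the Ornstein–Uhlenbeck operator of correlation $(j-1)^{-1/2}$ to the density, and that operator is a contraction from $L^2$ to $L^j$ [26]. Using Hölder's inequality in the proof of Lemma 2 then replaces the power $1/2$ by $1-1/j$.

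### 5.1 Analysis

The proof rests on two lemmas, both proved in Appendix B. The first shows that Gaussian noise hides a martingale at cost $\operatorname{tr}A^2$, provided its realized quadratic variation is bounded in operator norm.

**Lemma 3.** Let $M=\sum_{i=1}^nz_i$ be a sum of martingale differences in $\mathbb R^p$, and let $A$ be a deterministic matrix. Suppose that almost surely
$$\sum_iz_iz_i^\top\preceq I/8,\qquad\mathbb E_{i-1}[z_iz_i^\top]\preceq A/n,\qquad A\preceq I/8.$$
Let $B$ be a random vector, possibly dependent on $M$, with $\|B\|\le\beta$. Then the density $h$ of $(M+B)/3+Z$ relative to $\gamma=N(0,I)$ satisfies
$$\int h^3\,d\gamma\le\exp(6\operatorname{tr}A^2+\beta^2).$$

The second shows that Algorithm 1 produces such a martingale with little bias. Put
$$\alpha=n\lambda^2=900\,m/n,\qquad\omega=\alpha(1+\rho/n),\qquad\zeta=22\,C_0\,\omega .$$

**Lemma 4.** Suppose Assumption 1 holds, $\zeta\le1/8$ and $8\min\{\rho,n\}\le D\le8n$. Fix a reference with $\|\hat\theta-\theta\|^2\le C_0(1+\rho/n)$, and run Algorithm 1 on an infinite i.i.d. stream. Then:

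1. It reads more than $4n$ samples with probability at most $e^{-n/2}$. It increases $u$ at most $4n$ times.
2. $\Pr(s>D)\le\zeta^D$.
3. The law of $\bar X+Z/\sqrt m$, restricted to the event $\{s\le D\}$, has a density $h$ relative to $\gamma=N(\theta,I/m)$ with $\int h^3d\gamma\le\exp(\alpha^2(\rho+D))$.

**Proof of Theorem 1.** Since $\omega=900(m/n+\rho m/n^2)$, a large $C_1$ ensures $\zeta\le1/8$. By Lemma 1, the reference meets the condition of Lemma 4 except with probability $e^{-c_0n}$. Condition on such a reference and extend the stream indefinitely for the analysis. Every $D_k$ lies in the range allowed by Lemma 4.

Let $h_k$ be the density of $Y$ restricted to the event that run $k$ is selected. All norms below are relative to $N(\theta,I/m)$. Since $D_0\le8\rho$, part 3 gives
$$\|h_0\|_2\le\|h_0\|_3\le e^{3\alpha^2\rho}.$$

A run $k\ge1$ is selected only if run $k-1$ exceeded its score limit. Part 2 therefore gives $\|h_k\|_1\le\zeta^{D_k/2}$. No independence between runs is used. By Cauchy–Schwarz and part 3,
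$$\|h_k\|_2\le\big(\|h_k\|_1\|h_k\|_3^3\big)^{1/4}\le e^{\alpha^2\rho/4}\big(\zeta e^{2\alpha^2}\big)^{D_k/8}\le e^{\alpha^2\rho/4}(2\zeta)^{2^k}.$$
Summing over $k$ yields
$$\Big\|\sum_kh_k\Big\|_2\le e^{3\alpha^2\rho}(1+8\zeta^2).$$
Because $n\ge\sqrt\rho\ge1$, we have $\zeta\le44C_0\alpha\sqrt\rho$. The last display is thus at most $\exp(C_2\rho m^2/n^2)$. Averaging over the reference preserves this bound, by Minkowski's inequality.

This accounts for the actual output unless the reference is inaccurate, some run needs more than $4n$ samples, or no run is selected. These events have total probability at most
$$e^{-c_0n}+(1+\log_2n)e^{-n/2}+8^{-n}\le e^{-cn},$$
since $n\ge C_1$. Each of the $O(\log n)$ runs performs $O(n)$ matrix inversions, which gives the running time. ∎

**Proof of Theorem 2.** For large $C$, Theorem 1 applies in every round with
$$\Delta=\frac{C_2\rho}{(CK)^2}\le\frac{\ell}{2T},\qquad\varepsilon=\frac\delta T.$$
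Lemma 2 bounds the failure probability by $\delta^{-1/2}\delta^{3/2}+\delta=2\delta$. The sample count is $5\sum_tn_t$. Since $m\ge\ell$, we have $\sum_t\sqrt{\rho m_t}\le\sqrt{\rho Tm}\le Km$, and the stated bound follows. ∎

## 6 A Matching Lower Bound under Optimal Strong Convexity

We now give an instance of (1) that pays the full price. The goal is to choose bounded positions $w$ in $d$ assets so that the expected return reaches a target.

Let $d=pT\ge512\,\ell$, and let $m$ be a positive multiple of $T$. Set
$$\tau=\sqrt{32\,d\,\ell},\qquad\nu=4\tau/d\le1,\qquad a=\nu\sqrt{T/m}\le1.$$
The return vector $\xi\in\mathbb R^d$ has mean $av$, where $v\in\{-1,1\}^d$ is unknown. There are $T$ sources, and a sample from source $t$ reveals the $t$-th block of $p$ coordinates of a fresh $\xi$. For $T=1$ this is the usual first-order oracle of (1).

Take $g(w;\xi)=\langle\xi,w\rangle$, and let $r$ be the indicator of $[-1,1]^d$. Let $f(y)=\frac12(a\tau-y)_+^2$ for $y\ge-ad$, continued by its tangent line for $y<-ad$. Then $f$ is convex, smooth and Lipschitz. On the cube, the objective is
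$$F_v(w)=\frac{a^2}2\big(\tau-\langle v,w\rangle\big)_+^2.\tag{4}$$

**Lemma 5.** The function $f\circ g$ is convex and $a^2d$-smooth. The objective $F_v$ has minimum 0 and is $\mu$-optimal strongly convex with $\mu=3a^2d/8$. The ratio of these two constants is $8/3$.

**Theorem 3.** For problem (4):

1. Under the Gaussian oracle, an algorithm with $T$ rounds and budget $m$ returns an exact minimizer with probability at least $1-\delta^{16}$, for every $v$.
2. Consider any adaptive randomized algorithm that uses at most
$$n\le\frac m{3000}\sqrt{\frac{pT}{\log(1/\delta)}}$$
samples. There are a $v$ and a noise law with independent coordinates and covariance at most $I$ for which its output satisfies $F_v(w)\ge F_v(0)/4$ with probability at least $1-2\delta$.

**Corollary 1** (the price of heavy tails). Let $\delta\le1/16$, and let $m\ge T\log(T/\delta)$ be a multiple of $T$. Consider all tasks with $p$-dimensional responses that can be solved under the Gaussian oracle with $T$ rounds, budget $m$ and failure probability $\delta^3$. The least number of samples that suffices for every such task, under all noise of covariance at most $I$ and with failure probability $2\delta$, is
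$$\Theta\Big(m\Big(1+\sqrt{\frac{pT}{\log(1/\delta)}}\Big)\Big).$$

**Remark (the gap comes from the tails).** Adding independent $N(0,a^2I)$ noise to the hard law makes its covariance exactly $I$. This cannot help the algorithm, which could add that noise itself.

Exact Gaussianity is not essential either. Let $T=1$, suppose the noise is 1-sub-Gaussian in every direction, and average $\lceil2m\log(2d/\delta)\rceil$ samples to get $\bar\xi$. With probability $1-\delta$ we have $\|\bar\xi-av\|_\infty\le m^{-1/2}$, so $w=\sqrt m\,\bar\xi/2$ lies in the cube. Also, $\langle v,w\rangle$ has mean $2\tau$ and variance proxy at most $d/4$. Hence $w$ is an exact minimizer with probability at least $1-2\delta$.

**Remark (strong convexity).** Let $\epsilon=F_v(0)/16$ and add $\epsilon\|w\|^2/d$ to (4). The new objective is strongly convex with condition number $\kappa=1+d/(2\ell)$, and the added term lies in $[0,\epsilon]$ on the cube. The objective gap is at most $\epsilon$ in part 1 of Theorem 3 and at least $3\epsilon$ in part 2. So passing from Gaussian to heavy-tailed noise can cost $\Omega(\sqrt\kappa)$, whereas the confidence boosting of [7] costs only a polylogarithm of $\kappa$.

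The same constructions determine Le Cam's deficiency [17] of the heavy-tailed experiment relative to the Gaussian one.

**Theorem 4.** For all positive integers $n,m,p$,
$$\inf_Y\ \sup_P\ \mathrm{TV}\big(\mathrm{Law}(Y),\,N(\theta_P,I/m)\big)=\Theta\big(\min\{1,m\sqrt p/n\}\big).$$
Here $P$ ranges over laws on $\mathbb R^p$ with covariance at most $I$, $\theta_P$ is the mean of $P$, and $Y$ ranges over randomized functions of $n$ samples from $P$.

## 7 Conclusion

The worst-case price of heavy tails is $\Theta(1+\sqrt{pT/\log(1/\delta)})$. One polynomial-time reduction attains it for every algorithm, and a well-conditioned convex compositional problem requires it. The reduction needs a known covariance bound. Because its price is a worst case over problems, methods designed for a particular class can be cheaper, especially when $T$ is large.

## Appendix A. Proof of Lemma 2

If $Y$ is $(\Delta,\varepsilon)$-dominated by $\gamma$ and $0\le\phi\le1$, then Cauchy–Schwarz gives
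$$\mathbb E\phi(Y)\le e^\Delta\|\phi\|_{L^2(\gamma)}+\varepsilon.\tag{5}$$

Fix the algorithm's internal randomness. Let $P_t$ and $G_t$ be the probabilities of $E$ given the first $t$ responses, in the actual and Gaussian runs respectively. We show by backward induction that
$$P_t\le\phi_t+(T-t)\varepsilon,\qquad\text{where }\phi_t=\min\{1,e^{(T-t)\Delta}G_t^{1/2}\}.$$

At $t=T$, both sides equal the indicator of $E$. For the inductive step, average over the $t$-th response and apply (5) to $\phi_t$. The Gaussian average of $G_t$ is $G_{t-1}$, so
$$P_{t-1}\le e^{(T-t+1)\Delta}G_{t-1}^{1/2}+(T-t+1)\varepsilon.$$
Together with $P_{t-1}\le1$, this proves the claim at $t-1$. Finally, take $t=0$ and average over the internal randomness using Jensen's inequality. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Lemma 3

Let $W=A+\sum_iz_iz_i^\top$, so that $W\preceq I/4$. Let $(M',B',W')$ be an independent copy of $(M,B,W)$.

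For every real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $\log(1+x+x^2/2)-x+x^2/2$ vanishes at 0, and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Apply this with $x=\langle y,z_i\rangle$ and take successive conditional expectations. For every fixed $y$,
$$\mathbb E\exp\big(\langle y,M\rangle-\tfrac12y^\top Wy\big)\le1.\tag{6}$$
In particular, $\mathbb Ee^{\langle y,M\rangle}\le e^{\|y\|^2/8}$. We now bound $\mathbb Ee^{\langle M,M'\rangle}$ in three steps.

*Step 1.* Condition on $M'$ and use (6) with $y=2M'$. Cauchy–Schwarz gives
$$\mathbb Ee^{\langle M,M'\rangle}\le\big(\mathbb Ee^{2M'^\top WM'}\big)^{1/2}.$$

*Step 2.* Condition on $W$, and integrate the primed version of (6) over $y\sim N(0,16W)$. With $b=4W^{1/2}M'$ and $G=16W^{1/2}W'W^{1/2}$, the Gaussian integral gives
$$\mathbb E\Big[\det(I+G)^{-1/2}\exp\big(\tfrac12b^\top(I+G)^{-1}b\big)\Big]\le1.$$
Since $0\preceq G\preceq I$ and $\det(I+G)\le e^{\operatorname{tr}G}$, it follows that
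$$\mathbb E\exp\big(4M'^\top WM'-8\operatorname{tr}(WW')\big)\le1.$$
A second application of Cauchy–Schwarz yields
$$\mathbb Ee^{2M'^\top WM'}\le\big(\mathbb Ee^{8\operatorname{tr}(WW')}\big)^{1/2}.$$

*Step 3.* For a fixed matrix $0\preceq\Gamma\preceq8I$, each $z_i^\top\Gamma z_i$ lies in $[0,1]$. Using $e^x\le1+2x$ on this interval and conditioning successively, we get
$$\mathbb Ee^{\operatorname{tr}(\Gamma W)}\le e^{3\operatorname{tr}(\Gamma A)}.$$
Apply this first to $W'$ with $\Gamma=8W$, and then to $W$ with $\Gamma=24A$:
$$\mathbb Ee^{8\operatorname{tr}(WW')}\le\mathbb Ee^{24\operatorname{tr}(WA)}\le e^{72\operatorname{tr}A^2}.$$
The three steps together give $\mathbb Ee^{\langle M,M'\rangle}\le e^{18\operatorname{tr}A^2}$.

Now let $S=M+B$. The density is $h(y)=\mathbb E\exp(\langle y,S\rangle/3-\|S\|^2/18)$. For independent copies $S_1,S_2,S_3$ of $S$, Gaussian integration and Hölder's inequality give
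$$\int h^3d\gamma=\mathbb E\exp\Big(\frac19\sum_{i<j}\langle S_i,S_j\rangle\Big)\le\mathbb Ee^{\langle S,S'\rangle/3}.$$
Expand the inner product and use Hölder's inequality again. Since $B'$ is independent of $M$,
$$\mathbb Ee^{\langle S,S'\rangle/3}\le e^{\beta^2/3}\big(\mathbb Ee^{\langle M,M'\rangle}\big)^{1/3}\big(\mathbb Ee^{\langle M,B'\rangle}\big)^{2/3}\le\exp\Big(6\operatorname{tr}A^2+\frac{\beta^2}3+\frac{\beta^2}{12}\Big).$$
This proves the lemma. ∎

### B.2 Proof of Lemma 4

Write $b=\theta-\hat\theta$, and let $\Sigma$ be the covariance of a sample. The hypotheses imply
$$D\ge8,\qquad C_0\omega\le1/176,\qquad\alpha\|b\|^2\le C_0\omega.$$

*A deterministic bound on $V$.* The acceptance rule preserves $V\prec uI$. Consider the potential
$$\Phi=\tfrac D2(u-1)-\log\det(I-V/u),$$
which starts at 0. By the matrix determinant lemma, accepting $x$ raises $\Phi$ by $-\log(1-x^\top Hx)\le2x^\top Hx$.

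We claim that the increases of $u$ never raise $\Phi$. Since $\partial_u\Phi=D/2-\psi$, it suffices to show that $\psi\ge D/2$ throughout each increase. Let $t_j\ge0$ be the eigenvalues of $(uI-V)^{-1}-u^{-1}I$. Then
$$-\partial_u\psi=\sum_jt_j(t_j+2/u)\le\psi^2+2\psi,$$
so $\partial_u(1/\psi)\le1+2/\psi$. An increase begins with $1/\psi<1/D$. While $1/\psi\le2/D$, its derivative is at most $3/2$. It therefore cannot reach $2/D$ over an interval of length $1/(2D)$, which proves the claim.

Consequently $\frac D2(u-1)\le\Phi\le2s$ at all times, and hence
$$V\prec uI,\qquad u\le1+4s/D.\tag{7}$$
Since $s\le n/2$, there are at most $4n$ increases.

*One acceptance.* Whenever a sample is tested, $H-u^{-1}I$ is positive semidefinite with trace at most $D$. Thus $\|H\|\le2D$ and $\operatorname{tr}(H\Sigma)\le\rho+D$. Since $D\le8n$,
$$\lambda^2b^\top Hb\le16\alpha\|b\|^2\le1/8.$$
By the triangle inequality in the norm defined by $H$, a rejection forces $\lambda^2(X-\theta)^\top H(X-\theta)>1/8$. Markov's inequality bounds the conditional rejection probability by
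$$\pi:=8\lambda^2(\rho+D)\le64\omega\le1/2.$$
More than $4n$ samples are therefore read with probability at most $\Pr(\mathrm{Bin}(4n,1/2)<n)\le e^{-n/2}$. This proves part 1.

Let $\mathbb E_{i-1}$ condition on the first $i-1$ accepted samples. Given these, $X_i$ has the law of $X$ conditioned on an event of probability at least $1-\pi$. Put $e_i=\mathbb E_{i-1}X_i-\theta$. Cauchy–Schwarz in each direction gives $\|\mathbb E_{i-1}[(X-\theta)\mathbf 1_{\rm reject}]\|\le\sqrt\pi$. Hence
$$\|e_i\|\le2\sqrt\pi,\qquad\mathbb E_{i-1}\big[(X_i-\theta)(X_i-\theta)^\top\big]\preceq2\Sigma.\tag{8}$$

*The score.* Each increment of $s$ lies in $[0,1/2]$ and has conditional mean at most $2\lambda^2(\operatorname{tr}(H\Sigma)+b^\top Hb)$. Since $\alpha\rho/D\le\omega$ and $\alpha\le\omega$, these means sum to at most
$$2\alpha\big(\rho+D+2D\|b\|^2\big)\le8C_0\omega D.$$
Part 2 follows from (2), because $8e<22$.

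*The density.* Let $J_i$ indicate that the score before the $i$-th acceptance is at most $D$. These indicators are predictable and non-increasing. Define
$$z_i=\frac{J_i}{10}\big(x_i-\mathbb E_{i-1}x_i\big),\qquad M=\sum_iz_i,\qquad B=\frac\lambda{10}\sum_iJ_ie_i.$$
On $\{s\le D\}$ every $J_i$ equals 1, so $\sqrt m(\bar X-\theta)=(M+B)/3$ on this event.

We check the conditions of Lemma 3. After the last index with $J_i=1$, the score is at most $D+1/2$. By (7), $\sum_iJ_ix_ix_i^\top\preceq\frac{21}4I$. Next, $\mathbb E_{i-1}x_i=\lambda(b+e_i)$, so
$$\sum_i\|\mathbb E_{i-1}x_i\|^2\le\alpha(2\|b\|^2+4)\le6C_0\omega\le\tfrac12.$$
Using $(x-y)(x-y)^\top\preceq2xx^\top+2yy^\top$, we obtain
$$\sum_iz_iz_i^\top\preceq\frac1{100}\Big(\frac{21}2+1\Big)I\preceq I/8.$$

By (8), the remaining conditions hold with
$$A=\frac{\alpha}{50}\Sigma,\qquad\beta^2=\frac{4\pi n^2\lambda^2}{100}=0.32\,\alpha^2(\rho+D).$$
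Since $\operatorname{tr}\Sigma^2\le\rho$, we have $6\operatorname{tr}A^2+\beta^2\le\alpha^2(\rho+D)$. Lemma 3 now bounds the density of $(M+B)/3+Z$. Restricting to $\{s\le D\}$ can only decrease that density. The change of variables $y\mapsto\theta+y/\sqrt m$ gives part 3. ∎

## Appendix C. Proofs in Section 6

### C.1 Proof of Lemma 5

Convexity and smoothness follow because $g$ is linear with $\|\nabla g\|^2=a^2d$, and $f$ is convex and 1-smooth. Since $\tau\le d/4$, we have $F_v(v)=0$.

Take $w$ in the cube with $y=\langle v,w\rangle<\tau$. The point $w+\frac{\tau-y}{d-y}(v-w)$ lies in the cube and is a minimizer. Moreover, $\|v-w\|^2\le2\|v-w\|_1=2(d-y)$. Therefore
$$\operatorname{dist}(w,\arg\min F_v)^2\le\frac{2(\tau-y)^2}{d-y}\le\frac{8(\tau-y)^2}{3d}=\frac2\mu F_v(w).$$
For all other $w$ the inequality is trivial. ∎

### C.2 Proof of Theorem 3

*Part 1.* Draw $m/T$ samples from each source, and let $w$ be the vector of signs of the sample means. The variables $v_jw_j$ are independent signs with mean $\Pr(|N(0,1)|\le\nu)$, which lies in $[\nu/2,\nu]$ because $\nu\le1$. Thus $\mathbb E\langle v,w\rangle\ge2\tau$. Hoeffding's inequality gives
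$$\Pr(\langle v,w\rangle<\tau)\le e^{-\tau^2/(2d)}=\delta^{16}.$$

*Part 2.* Draw $v$ uniformly. Independently for each coordinate of each sample, let $\xi_j=v_j/a$ with probability $a^2$, and $\xi_j=0$ otherwise. The mean is $av$ and the covariance is $(1-a^2)I$.

We may assume that the algorithm draws exactly $n$ samples. We may also assume that its output lies in the cube, since $F_v=\infty$ elsewhere. Let $N$ count the nonzero entries it sees, and let $R$ be the set of coordinates where they occur.

Whichever sources are chosen, $N\sim\mathrm{Bin}(np,a^2)$. Hence
$$\mathbb EN=\frac{512\,\ell\,n}m\le\frac{\tau}{4e^2}.$$
By (2), $\Pr(N\ge\tau/4)\le e^{-\tau/4}\le\delta$.

Fix the internal randomness. The probability of a transcript depends on $v$ only through the requirement that $v$ agree with the observed signs on $R$. Given the transcript, the signs outside $R$ are therefore independent and uniform, and $w$ is fixed. By Hoeffding's inequality,
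$$\Pr\Big(\sum_{j\notin R}v_jw_j\ge\tau/4\Big)\le e^{-\tau^2/(32d)}=\delta.$$

The coordinates in $R$ contribute at most $N$ to $\langle v,w\rangle$. So with probability at least $1-2\delta$ we have $\langle v,w\rangle\le\tau/2$, and then $F_v(w)\ge F_v(0)/4$. This probability is an average over $v$, so the bound holds for some fixed $v$. ∎

### C.3 Proof of Corollary 1

The upper bound is Theorem 2 with $\rho=p$. If $pT\ge512\,\ell$, the lower bound follows from Theorem 3, since $1-2\delta>2\delta$.

Otherwise the claimed order is $m$. Consider the task of identifying the sign of a mean whose first coordinate is $\pm\sqrt{6\ell/m}$ and whose other coordinates vanish. With $m$ Gaussian samples, the error probability is at most $\delta^3$. Gaussian noise also belongs to the heavy-tailed class. With $n<m/48$ such samples, the two hypotheses have Kullback–Leibler divergence $12\ell n/m<\ell/4$. By the Bretagnolle–Huber inequality, one of the two error probabilities exceeds $\delta^{1/4}/4\ge2\delta$. ∎

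### C.4 Proof of Theorem 4

*Upper bound.* We may assume that $n\ge Cm\sqrt p$ for a large constant $C$. Apply Theorem 1 with $\rho=p$ and $\lfloor n/5\rfloor$ in place of $n$. The resulting $\Delta$ and $\varepsilon$ are both $O(pm^2/n^2)$. Let $\gamma=N(\theta_P,I/m)$. For every set $E$,
$$\gamma(E)-\Pr(Y\in E)\le\|1-h\|_{L^2(\gamma)}\le\big(e^{2\Delta}-1+2\varepsilon\big)^{1/2}=O(m\sqrt p/n).$$

*Lower bound.* Let $\eta=\min\{1,m\sqrt p/(16n)\}$. Use the noise laws of C.2 with $T=1$, $\nu=\eta/\sqrt p$ and $a=\nu/\sqrt m$, and draw $v$ uniformly. Put $U=\langle v,\operatorname{sign}Y\rangle/\sqrt p$.

Suppose first that $Y$ is computed from the $n$ samples. The contribution to $U$ from outside $R$ is conditionally symmetric, and the rest is at most $N/\sqrt p$ in absolute value. Since the sine is odd and 1-Lipschitz,
$$\mathbb E\sin U\le\frac{\mathbb EN}{\sqrt p}=\frac{n\eta^2}{m\sqrt p}\le\frac\eta{16}.$$

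Suppose instead that $Y\sim N(av,I/m)$. With $x=p^{-1/2}$ and some $\beta\in[\nu/2,\nu]$,
$$\mathbb Ee^{\mathrm iU}=(\cos x+\mathrm i\beta\sin x)^p.$$
The modulus is at least $(1-\frac1{2p})^p\ge\frac12$. The argument $p\arctan(\beta\tan x)$ lies between $\pi\eta/8$ and $\eta\tan1<\pi/2$. Thus $\mathbb E\sin U\ge\eta/8$.

For some fixed $v$, the two expectations differ by at least $\eta/16$. Since $|\sin U|\le1$, the total variation distance is at least $\eta/32$. ∎
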